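\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Od}{\mathrm{Od}}
\newcommand{\Copt}{C_{\mathrm{OPT}}}
\newcommand{\done}{\hfill$\blacksquare$\par\smallskip}

\begin{document}

\title{Varying the Fee: A Short Proof of the Competitive Ratios for Online Multi-Instance Acquisition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cloud user can rent instances by the hour, or pay a fee to reserve them for a fixed period at a fraction $\alpha$ of the hourly rate. Wang, Li, and Liang gave online algorithms for this choice and stated competitive ratios of $2-\alpha$ (deterministic) and $e/(e-1+\alpha)$ (randomized, against an oblivious adversary). We give a short, self-contained proof of both ratios, valid for every hourly rate and reservation period. Let $V(z)$ be the offline optimum when a reservation costs $z$ and is free to use. We show that the algorithm with threshold $z$ spends at most $V(z)$ on demand and, for almost every $z$, makes at most $V'(z)$ reservations. The randomized ratio then follows from the product rule. The deterministic algorithm is unchanged. The randomized one needs a correction: the point mass of its threshold distribution must be moved from the break-even point to infinity. Without it, the stated ratio is false for $0<\alpha<1$. We also include proofs that both ratios are the best possible in the limit of small hourly rates and long reservation periods.
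\end{abstract}

\section{Introduction}
\label{sec:intro}

Infrastructure-as-a-Service (IaaS) clouds sell the same instance in two ways. An on-demand instance costs $p$ per hour. A reserved instance costs an upfront fee, normalized to $1$, and then $\alpha p$ per hour of use for the next $\tau$ hours. A user whose demand varies must decide when to reserve, and how many instances, before it learns whether the fees will pay off.

Wang, Li, and Liang \cite{wll} posed this as an online problem and introduced a family of threshold algorithms $A_z$. Their main result is that one deterministic algorithm is $(2-\alpha)$-competitive, that a random choice of threshold is $e/(e-1+\alpha)$-competitive, and that neither ratio can be improved. The algorithms are simple, but their analysis is not. It represents reservations as strips in the plane and studies how the strips intersect. For the randomized bound it then introduces an auxiliary optimization problem, compares runs with infinitesimally different thresholds under the assumption $p\ll1$, and evaluates a double integral.

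Can one threshold be analyzed at a time? We show that it can, once the benchmark is allowed to depend on the threshold. Let $V(z)$ be the least offline cost when each reservation costs $z$ and is free to use (Sec.~\ref{sec:offline}). We prove that
\begin{itemize}
\item $A_z$ spends at most $V(z)$ on on-demand instances, and
\item $A_z$ makes no more reservations than a schedule attaining $V(z)$, hence at most $V'(z)$ wherever this derivative exists.
\end{itemize}
Each fact has a short elementary proof. At the break-even threshold $\beta=1/(1-\alpha)$ they give the ratio $2-\alpha$ (Sec.~\ref{sec:deter}). For a random threshold they bound the expected cost by the integral of a derivative, which gives $e/(e-1+\alpha)$ against an oblivious adversary (Sec.~\ref{sec:rand}). Both bounds hold for all $p$, $\tau$, $\alpha$ and all demand sequences, with no additive term. The matching lower bounds, which are known, hold as $p\to0$ and $\tau p\to\infty$. We reprove them in Appendix~\ref{app:lower}, so that no result is used as a black box.

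One statement of \cite{wll} cannot be kept as printed. Its randomized algorithm picks $z=\beta$ with probability $\alpha/(e-1+\alpha)$. We show that the worst-case ratio of that algorithm is
\[
  \frac{e+\alpha(1-\alpha)}{e-1+\alpha}~,
\]
approached as $p\to0$ with $\tau p\ge\beta+p$. Our randomized algorithm gives the same probability to $z=\infty$, that is, to never reserving, and is otherwise identical. References to \cite{wll} are to its arXiv version. We have not examined the proofs in the journal version \cite{wll-journal}.

\section{The Instance Reservation Problem}
\label{sec:model}

We first fix the cost model of \cite{wll}, and then record the limits that no online algorithm can beat.

\subsection{Schedules and Their Costs}

Fix $p>0$, an integer $\tau\ge1$, and $\alpha\in[0,1)$. (If $\alpha=1$, never reserving is optimal and both ratios equal $1$.) We write
\[
  \beta=1/(1-\alpha),\qquad\text{so that}\qquad 1+\alpha\beta=\beta~.
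\]
The user needs $d_t\in\{0,1,2,\dots\}$ instances in hour $t=1,\dots,T$. We set $d_t=0$ for all other integers $t$, and call hour $t$ {\em busy} if $d_t>0$. Intervals below are intervals of integers.

A {\em schedule} $B$ is a finite multiset of reservations, each made at some hour $s\ge1$ and active during $[s,s+\tau)$. Let $n(B)$ be their number, and let $b_i$ be the number active at hour $i$. It is cheapest to use active reservations first, so the {\em on-demand cost} of $B$ is
\[
  \Od(B)=p\sum_i(d_i-b_i)^+,
\]
where $X^+=\max\{X,0\}$. With $S=p\sum_i d_i$, the total cost is
\begin{equation}
  \label{eq:cost}
  C(B)=\alpha S+n(B)+(1-\alpha)\Od(B)~.
\end{equation}
The minimum of \eqref{eq:cost} over all schedules is denoted by $\Copt$.

\subsection{Competitive Ratios and Lower Bounds}

An online algorithm chooses its reservations for hour $t$ knowing only $d_1,\dots,d_t$. It is {\em $c$-competitive} if its cost is at most $c\cdot\Copt$ on every demand sequence. For a randomized algorithm we take the expected cost, with the demands fixed before the random choices are made \cite{borodin}.

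The following bounds go back to the single-instance case, known as the Bahncard problem \cite{fleischer,kkr}. The proof is in Appendix~\ref{app:lower}, and is not needed for the upper bounds.

\begin{lemma}
  \label{lem:lower}
  Let $p<1$ and $\tau p\ge2\beta^2$. A deterministic online algorithm has competitive ratio at least $(2-\alpha)/(1+2p)$. A randomized one has competitive ratio at least
  \[
    e^{-p}\big(1-e^{-\tau p/\beta}\big)\,\frac{e}{e-1+\alpha}~.
  \]
\end{lemma}

Some condition on $\tau p$ is necessary: if $\tau p\le\beta$, never reserving is optimal.

\section{The Offline Cost as a Function of the Fee}
\label{sec:offline}

For fixed demands and $z\ge0$, define
\begin{equation}
  V(z)=\min_B\big\{\Od(B)+z\,n(B)\big\}~,
\end{equation}
and call a minimizer {\em $z$-optimal}. The function $V$ appears only in the analysis, and the algorithms never compute it.

By \eqref{eq:cost}, the true optimum is
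\begin{equation}
  \label{eq:opt}
  \Copt=\alpha S+(1-\alpha)V(\beta)~.
\end{equation}
The empty schedule shows that $V(\beta)\le S$, so
\begin{equation}
  \label{eq:sandwich}
  V(\beta)\le\Copt\le S~.
\end{equation}

\begin{lemma}
  \label{lem:slope}
  The function $V$ is continuous and piecewise linear with finitely many pieces, and $V(0)=0$. If $z>0$ is not a breakpoint, then $V'(z)=n(B)$ for every $z$-optimal $B$.
\end{lemma}

{\bf Proof:} It is useless to reserve after hour $T$, or to make more than $\max_t d_t$ reservations in one hour. Hence $V$ is the minimum of finitely many lines. Reserving enough to cover all demand gives $V(0)=0$. The line of a $z$-optimal $B$ has slope $n(B)$, is nowhere below $V$, and touches $V$ at $z$. \done

\section{The Deterministic Online Strategy}
\label{sec:deter}

In this section we recall the threshold algorithms of \cite{wll}, compare each of them with $V$, and deduce the ratio $2-\alpha$.

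\subsection{The Threshold Algorithms}

Define the {\em window} $W_t$ and its two-sided version $J_t$ by
\[
  W_t=(t-\tau,\,t],\qquad J_t=(t-\tau,\,t+\tau)~.
\]
For a threshold $z\ge0$, algorithm $A_z$ keeps a counter $x_i$ for every hour $i$. A reservation made at hour $t$ raises the counters of the hours in which it is active, and also those of the preceding $\tau-1$ hours (the ``phantom'' reservation of \cite{wll}).

\begin{algorithm}
  \caption{Threshold Algorithm $A_z$ \cite{wll}}
  \label{alg:deter}
  \begin{algorithmic}[1]
    \STATE Set $x_i\leftarrow0$ for all $i$.
    \FOR{$t=1,2,\dots$}
      \WHILE{more than $z/p$ hours $i\in W_t$ have $d_i>x_i$}
        \STATE Make one reservation at hour $t$.
        \STATE Set $x_i\leftarrow x_i+1$ for all $i\in J_t$.
      \ENDWHILE
      \STATE Run $(d_t-x_t)^+$ instances on demand.
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

The while loop ends because each pass raises every counter in $W_t$. At that point $x_t$ is the number of active reservations, so \eqref{eq:cost} gives the cost of $A_z$. If $d_t=0$, the test that failed at the end of hour $t-1$ fails again. We may therefore let the algorithm run past hour $T$, where it does nothing. We identify $A_z$ with the schedule it produces and write $n_z=n(A_z)$.

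\subsection{Performance Analysis: $(2-\alpha)$-Competitiveness}

Our first lemma says that $A_z$ never gets ahead of a $z$-optimal schedule.

\begin{lemma}
  \label{lem:count}
  If $B$ is $z$-optimal, then $n_z\le n(B)$.
\end{lemma}

{\bf Proof:} Let $A_z$ reserve at hours $t_1\le t_2\le\cdots$ and $B$ at hours $s_1\le s_2\le\cdots$, with $s_j=\infty$ for $j>n(B)$. It suffices to show that $s_j\le t_j$ for all $j\le n_z$. Suppose $j$ is the first index for which this fails. Put $t=t_j$, and consider the counters just before $A_z$ makes its $j$th reservation.

Let $i\in W_t$. If the $k$th reservation of $B$ is active at $i$, then $s_k\le t<s_j$, so $k<j$ and
\[
  i-\tau<s_k\le t_k\le t<i+\tau~.
\]
Thus $i\in J_{t_k}$, and the $k$th reservation of $A_z$ has already raised $x_i$. It follows that $b_i\le x_i$ throughout $W_t$.

Since $A_z$ is about to reserve, more than $z/p$ hours of $W_t$ have $d_i>x_i\ge b_i$. Adding to $B$ a reservation at hour $\max\{1,t-\tau+1\}$ therefore lowers $\Od(B)$ by more than $z$. This contradicts $z$-optimality. \done

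Our second lemma bounds the on-demand cost. We remove one layer of demand around the first reservation. This saves the algorithm at most $z$, and saves the benchmark at least $z$.

\begin{lemma}
  \label{lem:od}
  For every demand sequence, $\Od(A_z)\le V(z)$.
\end{lemma}

{\bf Proof:} Fix $z$ and use induction on $n_z$. Let $t$ be the hour of the first reservation of $A_z$, with $t=\infty$ if there is none. Until then all counters are zero, so
\begin{equation}
  \label{eq:sparse}
  W_u\text{ has at most $z/p$ busy hours for every $u<t$.}
\end{equation}
Choose a $z$-optimal $B$ with the fewest reservations. None of them has its last active hour before $t$, since by \eqref{eq:sparse} deleting it would raise $\Od(B)$ by at most $z$. In particular, if $n_z=0$, then $B$ is empty and $\Od(A_z)=S=V(z)$.

Now let $n_z>0$. Form $\tilde d$ from $d$ by lowering the demand by one in every busy hour of $J_t$. A tilde marks quantities computed for $\tilde d$.

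{\em The algorithm saves at most $z$.} As $\tilde d\le d$, the run on $\tilde d$ makes no reservation before hour $t$. Lowering the demands on $J_t$ has the same effect on every $(d_i-x_i)^+$ as raising the counters on $J_t$. So from hour $t$ on, the run on $\tilde d$ acts exactly as the run on $d$ does after its first reservation, and $\tilde n_z=n_z-1$. Before hour $t$ both runs serve everything on demand. They differ by one instance in each busy hour of $(t-\tau,t)\subseteq W_{t-1}$. By \eqref{eq:sparse},
\[
  \Od(A_z)\le\widetilde{\Od}(A_z)+z~.
\]

{\em The benchmark saves at least $z$.} Suppose $B$ makes a reservation at or before hour $t$. It is still active at $t$, so all its active hours lie in $J_t$. Deleting it and passing to $\tilde d$ saves the fee $z$ and adds no on-demand cost. Otherwise $B$ serves all of $W_t$ on demand. This window has more than $z/p$ busy hours, so passing to $\tilde d$ saves more than $z$. In both cases
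\[
  \tilde V(z)+z\le V(z)~.
\]
The induction hypothesis $\widetilde{\Od}(A_z)\le\tilde V(z)$ joins the two inequalities. \done

The deterministic ratio now follows by the same accounting as in \cite{wll}.

\begin{proposition}
  \label{prop:deter}
  For all $p$, $\tau$ and every demand sequence,
  \[
    C(A_\beta)\le(2-\alpha)\Copt~.
  \]
\end{proposition}

{\bf Proof:} By \eqref{eq:cost}, \eqref{eq:opt} and Lemma~\ref{lem:od}, $C(A_\beta)\le\Copt+n_\beta$. If $B$ is $\beta$-optimal, Lemma~\ref{lem:count} and \eqref{eq:sandwich} give
\[
  n_\beta\le n(B)\le V(\beta)/\beta\le(1-\alpha)\Copt~,
\]
as required. \done

\section{The Randomized Online Strategy}
\label{sec:rand}

We next choose the threshold at random. No further combinatorial argument is needed, because Lemmas~\ref{lem:count} and \ref{lem:od} hold for every $z$.

\subsection{The Distribution of the Threshold}

Let $A_\infty$ be the algorithm that never reserves, so that $C(A_\infty)=S$. Write $K=e-1+\alpha$, and let
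\begin{equation}
  f(z)=(1-\alpha)\,e^{z/\beta}/K,\qquad 0\le z<\beta~.
\end{equation}
The total mass of $f$ is $(e-1)/K=1-\alpha/K$.

\begin{algorithm}
  \caption{Randomized Algorithm}
  \label{alg:rand}
  \begin{algorithmic}[1]
    \STATE Draw $z$ with density $f$ on $[0,\beta)$ and with the remaining probability $\alpha/K$ at $z=\infty$.
    \STATE Run $A_z$.
  \end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis: $e/(e-1+\alpha)$-Competitiveness}

\begin{proposition}
  \label{prop:rand}
  For all $p$, $\tau$ and every demand sequence, Algorithm~\ref{alg:rand} satisfies
  \[
    \E[C(A_z)]\le\frac{e}{e-1+\alpha}\,\Copt~.
  \]
\end{proposition}

{\bf Proof:} By \eqref{eq:cost} and Lemmas~\ref{lem:slope}--\ref{lem:od}, for all but finitely many $z$,
\begin{align*}
  C(A_z)&\le\alpha S+V'(z)+V(z)/\beta\\
        &=\alpha S+e^{-z/\beta}\big(e^{z/\beta}V(z)\big)'~.
\end{align*}
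Multiply by $Kf(z)$ and integrate. Since $V$ is continuous and piecewise linear with $V(0)=0$,
\begin{align}
  K\!\int_0^\beta\! f(z)C(A_z)\ud z
    &\le(e-1)\alpha S+(1-\alpha)\,e\,V(\beta)\nonumber\\
    &=e\,\Copt-\alpha S~,\label{eq:integral}
\end{align}
where the last step is \eqref{eq:opt}. The point mass at $\infty$ contributes exactly $\alpha S$ to $K\,\E[C(A_z)]$. \done

Combining the two propositions with Lemma~\ref{lem:lower} completes the main result.

\begin{corollary}
  For each $\alpha$, the best competitive ratio that holds for all $p$ and $\tau$ is $2-\alpha$ for deterministic algorithms and $e/(e-1+\alpha)$ for randomized ones. These ratios are attained by $A_\beta$ and Algorithm~\ref{alg:rand}, and the lower bounds approach them as $p\to0$ and $\tau p\to\infty$.
\end{corollary}

\subsection{Why the Point Mass Must Move}

The algorithm printed in \cite{wll} has the same density $f$, but its point mass is at $\beta$. The two algorithms coincide when $\alpha=0$. For $0<\alpha<1$ the next result, proved in Appendix~\ref{app:printed}, refutes Proposition~3 of \cite{wll} for that distribution.

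\begin{proposition}
  \label{prop:printed}
  With the point mass at $\beta$, the randomized algorithm is $(e+\alpha(1-\alpha))/K$-competitive. If $\tau p\ge\beta+p$, its competitive ratio is at least
  \begin{equation}
    \label{eq:printed}
    1+\frac{(1+\alpha)/K-p}{\beta+p}~,
  \end{equation}
  which tends to $(e+\alpha(1-\alpha))/K$ as $p\to0$.
\end{proposition}

For the Amazon EC2 prices used in \cite{wll}, we have $p=0.08/69$, $\alpha=0.039/0.08$ and $\tau=8760$. Here \eqref{eq:printed} exceeds $1.34$, while Algorithm~\ref{alg:rand} guarantees less than $1.24$. The gap comes from the term $-\alpha n_{\mathrm{OPT}}E_F$ in inequality (31) of \cite{wll}. When their (27) is substituted into their (30), the multiples of $n_{\mathrm{OPT}}$ cancel, and no such term remains.

\section{Related Work}
\label{sec:related}

The closest work is that of Wang, Li, and Liang \cite{wll,wll-journal}, to whom the problem, the algorithms $A_z$, and the main statement are due. For $z=\beta$, our Lemmas~\ref{lem:count} and \ref{lem:od} correspond to their Lemma~2 and inequality (16). We give different proofs and apply the lemmas at every fee $z$. This replaces both their strip geometry and their three-part Lemma~3.

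The exponential threshold distribution comes from randomized ski rental \cite{kmmo}. Fleischer \cite{fleischer} introduced the Bahncard problem and settled its deterministic ratio. Karlin, Kenyon, and Randall \cite{kkr} obtained the randomized ratio by relating the numbers of purchases made under different thresholds. Their framework is the one followed in \cite{wll}, and it is still used for TCP acknowledgment \cite{basiak}. Leaving a positive probability of never buying is a known feature of single-item problems with a residual rent \cite{kkr,lpr,lpr-multi}, and we do not claim it as new.

Primal-dual analyses are available for the Bahncard problem \cite{bamas} and for the parking permit problem \cite{coester}. Neither model has several simultaneous demands that each need their own reservation. Such demands are treated for parking permits in \cite{delima}, through a laminar version of the problem, and passing to that version loses a constant factor.

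Our tools are classical. Lemma~\ref{lem:slope} is the simplest case of the envelope theorem \cite{milgrom}, Lemma~\ref{lem:count} is a ``stays ahead'' argument of the kind used for greedy algorithms, and the induction in Lemma~\ref{lem:od} is in the spirit of the local-ratio method \cite{local}. We are not aware of an earlier analysis of instance reservation through $V$ and its derivative.

\section{Concluding Remarks}

The two competitive ratios for multi-instance acquisition follow from comparing $A_z$ with the offline optimum at fee $z$. Its value bounds the on-demand cost, and its slope bounds the number of reservations. The same comparison shows where the point mass of the random threshold belongs.

We have not analyzed the variants with a prediction window in \cite[Sec.~VI]{wll}. It would also be interesting to know whether varying several fees at once can handle several types of reservation.

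\begin{thebibliography}{99}

\bibitem{wll} W.~Wang, B.~Li, and B.~Liang, ``To reserve or not to reserve: Optimal online multi-instance acquisition in IaaS clouds,'' in {\em Proc. USENIX ICAC}, 2013; arXiv:1305.5608.

\bibitem{wll-journal} W.~Wang, B.~Liang, and B.~Li, ``Optimal online multi-instance acquisition in IaaS clouds,'' {\em IEEE Trans. Parallel Distrib. Syst.}, 2015.

\bibitem{borodin} A.~Borodin and R.~El-Yaniv, {\em Online Computation and Competitive Analysis}. Cambridge University Press, 1998.

\bibitem{fleischer} R.~Fleischer, ``On the Bahncard problem,'' {\em Theoret. Comput. Sci.}, vol.~268, pp.~161--174, 2001.

\bibitem{kkr} A.~R. Karlin, C.~Kenyon, and D.~Randall, ``Dynamic TCP acknowledgment and other stories about $e/(e-1)$,'' {\em Algorithmica}, vol.~36, pp.~209--224, 2003.

\bibitem{kmmo} A.~R. Karlin, M.~S. Manasse, L.~A. McGeoch, and S.~Owicki, ``Competitive randomized algorithms for nonuniform problems,'' {\em Algorithmica}, vol.~11, pp.~542--571, 1994.

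\bibitem{basiak} M.~Basiak, M.~Bienkowski, Y.~Shin, and A.~Tatarczuk, ``Pure tail constraints for online problems,'' arXiv:2609.35337, 2026.

\bibitem{lpr} Z.~Lotker, B.~Patt-Shamir, and D.~Rawitz, ``Ski rental with two general options,'' {\em Inform. Process. Lett.}, vol.~108, pp.~365--368, 2008.

\bibitem{lpr-multi} Z.~Lotker, B.~Patt-Shamir, and D.~Rawitz, ``Rent, lease or buy: Randomized algorithms for multislope ski rental,'' in {\em Proc. STACS}, 2008; arXiv:0802.2832.

\bibitem{bamas} \'E.~Bamas, A.~Maggiori, and O.~Svensson, ``The primal-dual method for learning augmented algorithms,'' in {\em Proc. NeurIPS}, 2020; arXiv:2010.11632.

\bibitem{coester} C.~Coester and A.~Turoczy, ``Primal-dual online algorithms for the parking permit problem,'' arXiv:2607.08262, 2026.

\bibitem{delima} M.~S. de~Lima, M.~C. San~Felice, and O.~Lee, ``On generalizations of the parking permit problem and network leasing problems,'' {\em Electron. Notes Discrete Math.}, vol.~62, pp.~225--230, 2017.

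\bibitem{milgrom} P.~Milgrom and I.~Segal, ``Envelope theorems for arbitrary choice sets,'' {\em Econometrica}, vol.~70, pp.~583--601, 2002.

\bibitem{local} R.~Bar-Yehuda and S.~Even, ``A local-ratio theorem for approximating the weighted vertex cover problem,'' {\em Ann. Discrete Math.}, vol.~25, pp.~27--46, 1985.

\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:lower}}
\label{app:lower}

We use the standard ski-rental adversaries. Put $\varepsilon=(1-\alpha)p$. For $1\le m\le\tau$, let {\em input $m$} have $T=\tau$, with demand one in hours $1,\dots,m$ and zero afterwards. On this input,
\begin{equation}
  \label{eq:opt-m}
  \Copt=\alpha pm+\min\{\varepsilon m,1\}~.
\end{equation}
Fix a deterministic algorithm. Let $k$ be the number of hours that pass before its first reservation on input $\tau$, with $k=\tau$ if it makes none. Its cost on input $m$ satisfies
\begin{equation}
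  \label{eq:alg-m}
  C\ge\alpha pm+\varepsilon\min\{m,k\}+I(m>k)~,
\end{equation}
where $I(\cdot)$ is the indicator function.

{\bf Deterministic algorithms:} If $k=\tau$, the ratio on input $\tau$ is at least $\tau p/(1+\alpha\tau p)$. This is at least $2-\alpha$ because $\tau p\ge(2-\alpha)\beta^2$. Otherwise take $m=k+1$ and $y=kp$. Then $\Copt\le\min\{y,1+\alpha y\}+p$, and
\[
  C\ge1+y=(1+\alpha y)+(1-\alpha)y\ge(2-\alpha)(\Copt-p)~.
\]
Since $C\ge1$, we get $(1+2p)\,C\ge(2-\alpha)\Copt$.

{\bf Randomized algorithms:} Let $q=1-\varepsilon$, and draw $m\in\{1,\dots,\tau\}$ with $\Pr(m>i)=q^i$ for $0\le i<\tau$. Then $\E[\varepsilon\min\{m,k\}]=1-q^k$ and $\E[pm]=\beta(1-q^\tau)$. By \eqref{eq:alg-m}, every deterministic algorithm has
\begin{align*}
  \E[C]&\ge\alpha\beta(1-q^\tau)+1-q^k+\Pr(m>k)\\
       &\ge\beta(1-q^\tau)\ge\beta\big(1-e^{-\tau p/\beta}\big)~.
\end{align*}
Averaging over its random choices, so does every randomized algorithm. On the other hand, $\Pr(\varepsilon m>u)\le q^{\lfloor u/\varepsilon\rfloor}\le e^{p-u}$ for $u\ge0$, so \eqref{eq:opt-m} gives
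\[
  \E[\Copt]\le\alpha\beta+\int_0^1e^{p-u}\ud u\le e^{p}(\beta-1/e)~.
\]
A $c$-competitive algorithm has $\E[C]\le c\,\E[\Copt]$. The claim follows because $\beta/(\beta-1/e)=e/(e-1+\alpha)$. \done

\section{Proof of Proposition~\ref{prop:printed}}
\label{app:printed}

{\bf Upper bound:} By \eqref{eq:integral}, Proposition~\ref{prop:deter} and $S\ge\Copt$,
\begin{align*}
  K\,\E[C(A_z)]&\le e\,\Copt-\alpha S+\alpha\,C(A_\beta)\\
               &\le\big(e+\alpha(1-\alpha)\big)\Copt~.
\end{align*}

{\bf Lower bound:} Take input $m=\lfloor\beta/p\rfloor+1\le\tau$ from Appendix~\ref{app:lower}. Then $\Copt=1+\alpha pm\le\beta+p$. For every $z\in[0,\beta]$, algorithm $A_z$ serves $\lfloor z/p\rfloor<m$ hours on demand and then makes exactly one reservation. Hence
\[
  C(A_z)=\Copt+(1-\alpha)p\lfloor z/p\rfloor\ge\Copt+z/\beta-p~.
\]
With the point mass at $\beta$,
\[
  \E[z/\beta]=\frac1K\Big(\int_0^1ue^u\ud u+\alpha\Big)=\frac{1+\alpha}{K}~.
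\]
So the nonnegative excess $\E[C(A_z)]-\Copt$ is at least $(1+\alpha)/K-p$. Dividing by $\Copt\le\beta+p$ gives \eqref{eq:printed}. Its limit as $p\to0$ is $1+(1-\alpha^2)/K=(e+\alpha(1-\alpha))/K$. \done

\end{document}
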